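# A CPU Without a Window: The Square Law for Calibration-Free GLU Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit grafted into a pretrained language model sees its wires only after RMSNorm has multiplied them by an unknown factor. Sah (2026) proves that one bias-free GLU layer cannot write a step of fixed height at all such scales, and therefore calibrates two-layer gates to a window of scales. We ask what one layer can compute with no window, if it may write its answer in a new unit. We prove three results over the reals.

1. **A square law.** At fixed accuracy, $N$ SwiGLU or GeGLU neurons have the power of polynomials of degree $\Theta(\sqrt N)$, for every target function and with no bound on the weights. A step with margin $\delta$ and error $\varepsilon$ takes $\Theta(\delta^{-2}\log^2(1/\varepsilon))$ neurons.
2. **A growth inequality.** Any sum of $d$ affine $k$-th powers that is bounded on an interval behaves there like a polynomial of degree $O(\sqrt{kd})$, however large its terms are.
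3. **Exact integer gates.** With $O(n^3)$ neurons, one layer evaluates any table on $\{0,\dots,n\}$ with zero error at every scale. The same weights work for SiLU, GELU and ReLU. Hence $\mathsf{TC}^0$ circuits have exact grafts of constant depth.

## 1. Introduction

Circuit grafting (Sah, 2026) appends wires to the residual stream of a frozen model and programs them through added neurons. A number $s$ is stored as a reference $r>0$ and a payload $x=rs$. A layer observes $(\lambda r,\lambda x)$, where the host model determines $\lambda$.

The output of a bias-free GLU layer tends to zero with $\lambda$, so it cannot be a step of height one on all of $(0,\lambda_{\max}]$ (Sah, 2026, Theorem 3.2(1)). Sah's Mellin quadrature cancels $\lambda$ approximately on a calibrated window. Its inactive gates become exactly zero through floating-point saturation.

The next layer, however, does not need a step of height one. It needs a step together with a record of its height. We therefore ask: *if a layer may choose the unit of its output, can the window be removed, and at what cost in neurons?*

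**Table 1. Threshold gates under an unknown scale.** A floating unit may depend on the scale but not on the payload.

| Construction | Layers | Scales | Unit | Error | Neurons |
|---|---|---|---|---|---|
| Sah (2026), Thm. 3.2(1) | 1 | $(0,\Lambda]$ | fixed | $\varepsilon$ | impossible |
| Mellin gate (Sah, 2026) | 2 | window | fixed | $\varepsilon$ | grows with window |
| Ramp (cf. Marosi, 2026) | 1 | window | floating | $\varepsilon$ | 3 |
| **Real payload (Thm. 3.2)** | 1 | $(0,\Lambda]$ | floating | $\varepsilon$ | $\Theta(\delta^{-2}\log^2\frac1\varepsilon)$ |
| **Integer payload (Thm. 3.4)** | 1 | $(0,\infty)$ | floating | $0$ | $\le 2(n+1)^3$ |

**Scope and Contributions.** We study the feed-forward part of a graft in real arithmetic.

1. **Width of window-free gates (Theorem 3.2).** We characterize width by polynomial approximation degree, and determine it for the step up to constant factors in both margin and error.
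2. **Bounded sums of powers (Theorem 3.3).** We prove the growth inequality behind the lower bounds.
3. **Exact circuits (Theorem 3.4, Corollary 4.1).** We compile gates of unbounded fan-in whose zeros need neither calibration nor underflow.

## 2. Related Work

**Compiled Circuits and Gated Layers.** Sah (2026) and Marosi (2026) both use the identity $\phi(u)-\phi(-u)=u$. It yields exact products, but $L$ layers of products reach only degree $2^L$. Marosi also builds approximate thresholds from two branches and a fitted reference. Arefin et al. (2026) bound the width of a gated block by the tensor rank of each Taylor term. For a degree-$k$ term in two variables, that rank is at most $k+1$. We instead count derivatives of all orders together, following Nisan and Wigderson (1997). Our approximate upper bound is the classical finite-difference construction (Mhaskar, 1996). The new point is that its quadratic cost is necessary, although the target is a function of one variable.

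**Polynomial Inequalities.** Newman and Rivlin (1976) showed that $s^k$ has approximation degree of order $\sqrt k$. Theorem 3.3 extends their upper bound to sums of powers with arbitrary cancellation. Borwein and Erdélyi (1994) obtain a Bernstein factor of the same shape for a different class, the polynomials with few zeros in the unit disk. Our class has no such restriction. One step of our proof is a form of Turán's (1984) power-sum method.

**Discrete Tomography.** Our exact gate is an array with prescribed line sums. We use the polynomial encoding of such arrays due to Hajdu and Tijdeman (2001). Alpers and Larman (2015) construct arrays of size $O(m^{3+\epsilon})$ whose line sums vanish in $m$ lattice directions. A recent preprint (arXiv:2612.15212) proves that every nonzero array with this property has $\Omega(m^2)$ nonzero entries, using catalecticants and 2-adic valuations. That result concerns exact zeros. Our lower bounds must tolerate constant error and use a different, analytic argument.

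## 3. Problem Setup and Analytical Results

**Gates with a Floating Unit.** Write the normalized wires as $(\tilde r,\tilde x)=(t,ts)$, with $t=\lambda r$. With unit RMSNorm gains in a stream of width $D$, we always have $t\le\Lambda:=\sqrt D$. No positive lower bound on $t$ holds for all hosts. One output wire of a bias-free layer with $N\ge1$ neurons is

$$y(\tilde r,\tilde x)=\sum_{j=1}^N v_j(\tilde r,\tilde x)\,\phi\big(\ell_j(\tilde r,\tilde x)\big),$$

where $v_j$ and $\ell_j$ are arbitrary real linear forms.

Let $S\subseteq[-1,1]$ and $f:S\to[-1,1]$. The layer *computes $f$ with error $\varepsilon$* if some positive function $\rho$ satisfies

$$|y(t,ts)-\rho(t)f(s)|\le\varepsilon\rho(t)\qquad\text{for all }t\in(0,\Lambda],\ s\in S. \tag{1}$$

Let $W_\varepsilon(f)$ be the least such $N$. Let $\deg_\varepsilon(f)$ be the least degree of a polynomial within $\varepsilon$ of $f$ on $S$. The step $H_\delta$ is $\mathbf 1[s>0]$ on $S=\{\delta\le|s|\le1\}$.

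*Remark 3.1 (Role of the unit).* The unit $\rho$ is independent of $s$, so that gates with different payloads can share it and the next layer can add their outputs. Our constructions write $\rho$ to a new reference wire by computing $f\equiv1$ with the same neurons. Our lower bounds do not require that wire.

**Sums of Powers.** Regard a polynomial $F$ of degree at most $k$ as the binary form $r^kF(x/r)$. For $k,d\ge1$, write $F\in\mathcal P_{k,d}$ if a nonzero homogeneous constant-coefficient differential operator of order $d$ annihilates this form.

The class contains every sum $\sum_{i=1}^d(a_i+b_is)^k$ with complex $a_i,b_i$. It is preserved by invertible affine substitutions in $s$. Multiplying annihilators shows that $\mathcal P_{k,d}+\mathcal P_{k,d}\subseteq\mathcal P_{k,2d}$.

**Geometric Intuition.** As $t\to0$, a layer reduces to its first nonzero Taylor term. That term lies in some $\mathcal P_{k,d}$ with $kd=O(N)$. A power $(1+i\omega s/k)^k$ oscillates at frequency about $\omega$, but its modulus grows like $\exp(\omega^2s^2/2k)$. Cancellation among $d$ powers can hide a growth factor of only $e^{O(d)}$. A bounded sum therefore has no substantial frequencies beyond $O(\sqrt{kd})$.

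Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. All proofs are in Appendix A.

**Theorem 3.2 (Square Law).** *Let $\phi$ be SiLU, GELU or tanh-approximate GELU.*

1. **(Every target).** *For all $f:[-1,1]\to[-1,1]$ and $0<\varepsilon\le\frac12$,*
$$\frac{c\,\deg_{2\varepsilon}(f)^2}{\ln(1/\varepsilon)}\ \le\ W_\varepsilon(f)\ \le\ \big(\deg_{\varepsilon/2}(f)+3\big)^2 .$$
2. **(Step with a margin).** *For all $0<\delta\le\frac18$ and $0<\varepsilon\le\frac1{20}$,*
$$c\,\delta^{-2}\ln^2(1/\varepsilon)\ \le\ W_\varepsilon(H_\delta)\ \le\ C\,\delta^{-2}\ln^2(1/\varepsilon).$$

**Theorem 3.3 (Growth of Bounded Sums of Powers).** *Let $F\in\mathcal P_{k,d}$ have real coefficients, and let $\|\cdot\|$ be the supremum norm on $[-1,1]$.*

1. **(Gaussian growth).** *For all real $\theta,\tau$,*
$$|F(\cos(\theta+i\tau))|\le\|F\|\exp(Cd+4k\tau^2).$$
2. **(Degree reduction).** *For $0<\eta\le\frac12$, some real polynomial $p$ of degree at most $C\sqrt{k(d+\ln(1/\eta))}$ satisfies $\|F-p\|\le\eta\|F\|$.*
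3. **(Control across a gap).** $\displaystyle\max_{|s|\le1/2}|F(s)|\le e^{Cd}\max_{1/4\le|s|\le3/4}|F(s)|$.

**Theorem 3.4 (Exact Integer Gates).** *For each $n\ge1$ there is a bias-free GLU layer with at most $2(n+1)^3$ neurons and integer gate weights with the following properties.*

1. **(Identity for every activation).** *For each $f:\{0,\dots,n\}\to\mathbb R$ there are output weights, independent of $\phi$, such that*
$$y(t,ts)=\rho_\phi(t)f(s)\qquad\text{for all }t>0,\ s\in\{0,\dots,n\}$$
*and every $\phi:\mathbb R\to\mathbb R$. The function $\rho_\phi$ does not depend on $f$.*
2. **(Positive unit).** *For SiLU, GELU and ReLU, $\rho_\phi(t)>0$ for all $t>0$.*

## 4. Window-Free Circuit Synthesis

**The Cost of Removing the Window.** For the activations above, $\phi-\operatorname{ReLU}$ is bounded. Hence, for $|s|\ge\delta$,

$$\frac{\tilde r}{2\beta\delta}\Big[\phi\big(\beta(\tilde x+\delta\tilde r)\big)-\phi\big(\beta(\tilde x-\delta\tilde r)\big)\Big]=t^2\Big(H_\delta(s)+O\big(\tfrac1{\beta\delta t}\big)\Big).$$

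A third neuron, $\tilde r\phi(\beta\tilde r)/\beta$, supplies the reference. Given any lower bound on $t$, these three neurons reach any accuracy once $\beta$ is large. The cost in Theorem 3.2(2) is thus entirely the cost of having no such bound.

**Cancellation by Coincidence.** The exact gate makes pre-activations coincide. For example,

$$\phi(2\tilde x)-\phi(\tilde x+\tilde r)-\phi(\tilde x)+\phi(\tilde r)$$

vanishes at $s=0$ and $s=1$ for every $\phi$ and $t$. Under the correspondence $w^az^b\leftrightarrow\phi(a\tilde x+b\tilde r)$, this expression is $(w-1)(w-z)$, and setting the payload to $s$ means substituting $w=z^s$. A general table is obtained by interpolating at the nodes $1,z,\dots,z^n$.

**Corollary 4.1 (Exact Grafts).** *Let $\mathcal C$ be a layered circuit of depth $L$ with $G$ gates. Suppose each gate applies a Boolean table to an affine combination of the previous layer's bits, with values in $\{0,\dots,n\}$. Suppose a token's appended wires hold $r\cdot(1,b)$ for an input $b$ and some $r>0$. Then $L$ SwiGLU, GeGLU or ReGLU sublayers, with $O(Gn^3)$ added neurons and $G+L$ fresh wires, write exactly $r'\cdot(1,\mathcal C(b))$ with $r'>0$. This holds for all positive normalization factors, and the added writes can be made uniformly as small as desired.*

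The corollary covers majority circuits of constant depth and polynomial size, and therefore all of $\mathsf{TC}^0$.

## 5. Discussion, Limitations, and Conclusion

**(1) Real arithmetic.** Both window-free constructions involve heavy cancellation, and their units become very small as $t\to0$. We report no experiments and claim no floating-point advantage over Mellin gates. Turning an output into a logit boost still needs a gain that is large enough for the host. For exact grafts, any larger gain also works, because inactive outputs are zero.

**(2) Scope of the lower bounds.** They concern one layer reading one reference and one real payload, as in Sah's impossibility theorem. The constants are not optimized. We do not treat routing between tokens.

**(3) Integer payloads.** We have not determined the optimal width for integer tables. An array of our type that vanishes on $m$ payloads for every activation has zero line sums in $m$ lattice directions. The tomography bound in Section 2 therefore gives $\Omega(n^2)$ neurons for nonconstant Boolean tables within this family. A factor of $n$ remains open.

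**Conclusion.** Once the output unit may float, one bias-free layer needs no calibration window. For real payloads, the price is the square of the approximation degree. For integer payloads, polynomial width removes the error altogether.

## Impact Statement

Corollary 4.1 shows that an inactive feed-forward circuit can have exactly zero readout without relying on underflow. Audits for dormant grafts should not assume that higher precision will expose such a readout.

## Appendix A. Complete Proofs

For $u\in\mathbb C$, put $\chi(u)=|u|+|1-u|-1$, and define $\tau(u)\ge0$ by $\cosh\tau(u)=1+\chi(u)$. The level sets of $\tau$ are the ellipses $u=\frac12(1+\cos(\theta+i\tau))$. We have $\tau(u)^2\le2\chi(u)$, and

$$\chi(u)\le\frac{(\operatorname{Im}u)^2}{2\operatorname{Re}u\,(1-\operatorname{Re}u)}\qquad(0<\operatorname{Re}u<1). \tag{2}$$

We use the following standard results.

- **(F1) Sylvester** (Iarrobino and Kanev, 1999, §1.3). Let $d$ be the least order of a nonzero homogeneous operator annihilating a nonzero binary form of degree $k$. Then $d\le k/2+1$, and the form and its partial derivatives span a space of dimension $d(k+2-d)$.
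- **(F2) Bernstein–Walsh and Hadamard.** If $\deg F\le k$ and $\max_{[0,1]}|F|=1$, then $\mu(\tau)=\ln\max_{\tau(u)=\tau}|F(u)|$ is convex, nondecreasing and at most $k\tau$.
- **(F3) Favard** (DeVore and Lorentz, 1993, Ch. 7). A smooth real $2\pi$-periodic function $G$ is within $\frac\pi2m^{-l}\|G^{(l)}\|_\infty$ of a trigonometric polynomial of degree less than $m$.
- **(F4) Chebyshev.** A monic polynomial of degree $l$ attains modulus at least $(|I|/4)^l$ on every closed real interval $I$.
- **(F5) Stirling.** For $0<j<k$ and $p=j/k$, we have $\binom kjp^j(1-p)^{k-j}\ge(8j)^{-1/2}$.
- **(F6) Sign approximation** (Gilyén et al., 2019). For $\varepsilon\le\frac1{20}$, we have $\deg_\varepsilon(H_\delta)\le C\delta^{-1}\ln(1/\varepsilon)$.

### A.1 Proof of Theorem 3.3 (Growth of Bounded Sums of Powers)

The following lemma extends a bound near two points to the whole plane.

**Lemma A.1.** *Let $P\in\mathcal P_{k,d}$, $0<\xi\le\frac18$ and $\xi k\ge d$. Suppose that*

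$$|P(v)|\le B\exp\Big(\frac{k(\operatorname{Im}v)^2}{32\xi}\Big)\quad\text{whenever }|v|\le2\xi\text{ or }|1-v|\le2\xi .$$

*Then, for every $v\in\mathbb C$,*

$$|P(v)|\le6\cdot32^d\,B\exp\big(k\chi(v)+6d|v|/\xi\big).$$

*Proof.* Write $P(v)=\hat P(v,1-v)$, where $\hat P(X,Z)=\sum_jg_j\binom kjX^jZ^{k-j}$.

*Step 1: coefficients near the ends.* Let $1\le j\le\xi k$. Put

$$p=j/k,\qquad\zeta=1-p+pe^{i\vartheta},\qquad v=pe^{i\vartheta}/\zeta,\qquad\sigma=\sin(\vartheta/2).$$

Extracting a Fourier coefficient of $\hat P(pe^{i\vartheta},1-p)$ gives

$$g_j\binom kjp^j(1-p)^{k-j}=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^kP(v)e^{-ij\vartheta}\,d\vartheta .$$

Since $|\zeta|^2=1-4p(1-p)\sigma^2\ge\frac12$, we have

$$|\zeta|^k\le e^{-3j\sigma^2/2},\qquad|v|\le2p\le2\xi,\qquad|\operatorname{Im}v|=\frac{p(1-p)|\sin\vartheta|}{|\zeta|^2}\le4p|\sigma| .$$

The hypothesis gives $|P(v)|\le Be^{j\sigma^2/2}$. The integrand therefore has modulus at most $Be^{-j\sigma^2}\le Be^{-j\vartheta^2/\pi^2}$, and the right side has modulus at most $B/\sqrt j$. By (F5), $|g_j|\le3B$. Also $|g_0|=|P(0)|\le B$. Applying the same argument to $P(1-v)$, we obtain

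$$|g_j|\le3B\qquad\text{if }j\le\xi k\text{ or }j\ge k-\xi k. \tag{3}$$

*Step 2: a recurrence with long steps.* Let $h=\lfloor\xi k/d\rfloor\ge\xi k/(2d)$. Factor an annihilator of $\hat P$ over $\mathbb C$ as $\prod_{i=1}^d(\alpha_i\partial_X-\beta_i\partial_Z)$. It divides the nonzero operator

$$\prod_{i=1}^d\big(\alpha_i^h\partial_X^h-\beta_i^h\partial_Z^h\big)=\sum_{i=0}^dq_i\,\partial_X^{(d-i)h}\partial_Z^{ih},$$

which therefore also annihilates $\hat P$.

Fix $0\le j_0<h$, and set $\gamma_l=g_{j_0+lh}$ for $0\le l\le m=\lfloor(k-j_0)/h\rfloor$. Since $\partial_X^j\partial_Z^{k-j}\hat P=k!\,g_j$, we get

$$\sum_{i=0}^dq_i\gamma_{l-i}=0\qquad(d\le l\le m).$$

Put $q(w)=\sum q_iw^i$ and $\Gamma(w)=\sum\gamma_lw^l$. The coefficients of $q\Gamma$ in degrees $d,\dots,m$ vanish. The others involve only the first $d$ or the last $d$ of the $\gamma_l$. These are covered by (3), because $dh\le\xi k$. With $\|q\|_1=\sum|q_i|$, it follows that

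$$|q(w)\Gamma(w)|\le6B\|q\|_1\qquad(|w|\le\tfrac12). \tag{4}$$

*Step 3: division by $q$.* Write $q=q_*\prod_i(w-w_i)$, with at most $d$ factors. Then $\|q\|_1\le|q_*|\prod_i(1+|w_i|)$. A root with $|w_i|\ge1$ satisfies $|w-w_i|\ge(1+|w_i|)/4$ for $|w|\le\frac12$. For the remaining roots, (F4) supplies $R\in[\frac14,\frac12]$ with

$$\prod_{|w_i|<1}\big|R-|w_i|\big|\ \ge\prod_{|w_i|<1}\frac1{16}\ \ge\prod_{|w_i|<1}\frac{1+|w_i|}{32}.$$

Thus $|q|\ge32^{-d}\|q\|_1$ on $|w|=R$. Cauchy's estimate and (4) give $|\gamma_l|\le6\cdot32^dB\,4^l$. Hence $|g_j|\le6\cdot32^dB\,4^{j/h}$ for every $j$, and

$$|P(v)|\le6\cdot32^dB\big(4^{1/h}|v|+|1-v|\big)^k .$$

Since $4^{1/h}\le1+3/h$, the last factor is at most $\exp(k\chi(v)+3k|v|/h)$. The bound $h\ge\xi k/(2d)$ finishes the proof. ∎

**Part 1 (Gaussian growth).** Transfer $[-1,1]$ to $[0,1]$ and normalize $\max_{[0,1]}|F|=1$. With $\mu$ as in (F2), let

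$$M=\sup_{\tau\ge0}\big(\mu(\tau)-4k\tau^2\big).$$

This number is finite and nonnegative. We show that $M\le M/2+Cd$, which proves the claim.

Convexity and $\mu(0)=0$ give $\mu(\tau)\le\frac12\mu(2\tau)\le M/2+8k\tau^2$. Therefore

$$|F(u)|\le\exp\big(M/2+16k\chi(u)\big)\qquad(u\in\mathbb C). \tag{5}$$

Put $\tau_0=(2^{13}d/k)^{1/2}$, and consider $z$ with $\tau_0\le\tau:=\tau(z)\le\frac14$. By reflection we may assume $|z|\le|1-z|$. Define

$$a=|z|/2,\qquad\xi=2^{-10}a,\qquad P(v)=F\big(a+(1-2a)v\big).$$

From $2|z|\le\cosh\tau\le1+2|z|$ we get $\tau^2/8\le a\le0.26$. In particular, $\xi k\ge d$.

If $|v|\le2\xi$, then $u=a+(1-2a)v$ has real part in $[a/2,\frac12]$. By (2),

$$16k\chi(u)\le\frac{32k(\operatorname{Im}v)^2}{a}=\frac{k(\operatorname{Im}v)^2}{32\xi}.$$

The same holds for $|1-v|\le2\xi$ by symmetry. By (5), Lemma A.1 applies with $B=e^{M/2}$.

We evaluate its conclusion at $v=(z-a)/(1-2a)$. Here $|v|\le7a$, so $6d|v|/\xi\le Cd$. To bound $\chi(v)$, let $\kappa(w)=|w|-\operatorname{Re}w$, so that $\chi(u)=\kappa(u)+\kappa(1-u)$. For $0\le b<|w|$,

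$$\frac{d}{db}\kappa(w-b)=\frac{\kappa(w-b)}{|w-b|}\le\frac{\kappa(w-b)}{|w|-b}.$$

Thus $(|w|-b)\kappa(w-b)$ is nonincreasing in $b$, and $\kappa(w-a)\le2\kappa(w)$ whenever $|w|\ge2a$. Consequently

$$\chi(v)=\frac{\kappa(z-a)+\kappa(1-z-a)}{1-2a}\le\frac{2\chi(z)}{0.48}\le4\tau^2 .$$

We have shown that

$$\mu(\tau)\le M/2+Cd+4k\tau^2 \tag{6}$$

for $\tau_0\le\tau\le\frac14$. For $\tau\ge\frac14$, (6) follows from $\mu(\tau)\le k\tau$. So (6) holds for all $\tau\ge\tau_0$. For $\tau<\tau_0$, monotonicity gives

$$\mu(\tau)\le\mu(\tau_0)\le M/2+Cd+2^{15}d .$$

Taking the supremum yields $M\le M/2+Cd$.

**Part 2 (Degree reduction).** Normalize $\|F\|=1$ and let $G(\theta)=F(\cos\theta)$. Part 1 and Cauchy's estimate with radius $\sqrt{l/k}$ give

$$\|G^{(l)}\|_\infty\le l!\,(k/l)^{l/2}e^{Cd+4l}\le e^{Cd}\big(e^4\sqrt{kl}\big)^l .$$

Choose $l=\lceil Cd+\ln(2/\eta)\rceil$ and $m=\lceil e^5\sqrt{kl}\rceil$. By (F3), a trigonometric polynomial of degree less than $m$ approximates $G$ within $2e^{Cd-l}\le\eta$. Its even part does at least as well and is a polynomial in $\cos\theta$.

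**Part 3 (Control across a gap).** Let $P(v)=F(v-\frac12)$, normalized so that $|P|\le1$ on $[-\frac14,\frac14]\cup[\frac34,\frac54]$. Set $\xi=2^{-12}$. If $\xi k<d$, then (F2) on the first interval gives $|P|\le8^k\le e^{Cd}$ on $[0,1]$.

Otherwise, apply Part 1 on the first interval, with $u=2v+\frac12$. For $|v|\le2\xi$, inequality (2) gives $\chi(u)\le\frac{32}3(\operatorname{Im}v)^2$. Hence

$$|P(v)|\le e^{Cd+8k\chi(u)}\le e^{Cd}\exp\big(86k(\operatorname{Im}v)^2\big).$$

The second interval gives the same bound for $|1-v|\le2\xi$. Since $86\le1/(32\xi)$, Lemma A.1 applies with $B=e^{Cd}$. On $[0,1]$ we have $\chi=0$ and $|v|\le1$, so $|P|\le e^{Cd}$ there. ∎

### A.2 Proof of Theorem 3.2 (Square Law)

Near zero, each activation has an expansion

$$\phi(u)=\frac u2+\sum_{i\ge1}e_iu^{2i},\qquad e_i\ne0\text{ for all }i. \tag{7}$$

For SiLU and GELU, this follows from the series of $\tanh$ and $\operatorname{erf}$. For tanh-approximate GELU, each odd coefficient of $\tanh(b(u+0.044715u^3))$ is a nonzero polynomial in $b$ with rational coefficients. It cannot vanish at the transcendental number $b=\sqrt{2/\pi}$.

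**Upper bounds.** Let $p$ have degree $m$ and lie within $\varepsilon/2$ of $f$ on $S$. Let $k$ be the least even integer exceeding $m$. Two Vandermonde systems give real numbers $w_j$ and $c_l$ with

$$p(s)=\sum_{j=0}^kw_j(1+js)^k,\qquad\psi(u):=\sum_{l=1}^{k/2}c_l\big(\phi(lu)+\phi(-lu)\big)=u^k+O(u^{k+2}).$$

The layer

$$y=\tilde r\,h^{-k}\sum_{j=0}^kw_j\,\psi\big(h(\tilde r+j\tilde x)\big)$$

has $k(k+1)\le(m+3)^2$ neurons. As $h\to0$, we have $y(t,ts)=t^{k+1}(p(s)+O(h^2))$, uniformly for $t\in(0,\Lambda]$ and $|s|\le1$. For small $h$, (1) holds with $\rho(t)=t^{k+1}$. This proves the upper bound in Part 1 and, with (F6), the one in Part 2.

The lower bounds use the following reduction.

**Lemma A.2.** *If $S$ is infinite and $N$ neurons compute $f$ with error $\varepsilon$, then some real $F\in\mathcal P_{k,d}$ with $kd\le12N$ satisfies $|F-f|\le\varepsilon$ on $S$.*

*Proof.* If $y$ vanishes near the origin, take $F=0$ and $k=d=1$. Otherwise, let $A$ be the lowest nonzero homogeneous Taylor term of $y$, of degree $k\ge2$. Then $y(t,ts)/t^k\to A(1,s)$ as $t\to0$.

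Choose $s\in S$ with $A(1,s)\ne0$. At this point, (1) shows that $t^k/\rho(t)$ stays bounded as $t\to0$. Let $b$ be a subsequential limit. Passing to the limit in (1) shows that $F(s)=bA(1,s)$ is within $\varepsilon$ of $f$ on $S$.

Let $d$ be the least order of an annihilator of $A$. If $k=2$, then $kd\le4$. If $k>2$, then (7) shows that $A$ is a nonzero multiple of the lowest Taylor term of

$$Y=\sum_{j=1}^Nv_j(\cosh\ell_j-1).$$

The function $Y$ and all its partial derivatives lie in the span of

$$1,\qquad\sum_jv_j,\qquad\cosh\ell_j,\quad\sinh\ell_j,\quad v_j\cosh\ell_j,\quad v_j\sinh\ell_j\quad(1\le j\le N).$$

This span has dimension at most $4N+2\le6N$.

Choose multi-indices $\alpha$ such that the $\partial^\alpha A$ form a basis of the derivative space of $A$. The corresponding $\partial^\alpha Y$ are linearly independent. Indeed, the lowest-degree part of a relation among them would be a relation among the $\partial^\alpha A$ with the largest $|\alpha|$ occurring. By (F1),

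$$6N\ge d(k+2-d)\ge kd/2.\qquad∎$$

**Part 1 (Lower bound for every target).** Take $F$ from Lemma A.2, so $\|F\|\le2$. Theorem 3.3(2) with $\eta=\varepsilon/2$ gives

$$\deg_{2\varepsilon}(f)^2\le Ck\big(d+\ln(2/\varepsilon)\big)\le CN\ln(1/\varepsilon).$$

**Part 2 (Lower bound for the step).** Put $T=\ln(1/\varepsilon)$ and take $F$ from Lemma A.2.

We first bound $d$. The polynomial $G(s)=F(s+\delta)-F(s-\delta)$ lies in $\mathcal P_{k,2d}$. It satisfies $G(0)\ge1-2\varepsilon$, while $|G|\le2\varepsilon$ for $\frac14\le|s|\le\frac34$. Theorem 3.3(3) gives $1-2\varepsilon\le2\varepsilon e^{Cd}$, and hence

$$d\ge cT. \tag{8}$$

Applied to $F$ itself, Theorem 3.3(3) gives $\|F\|\le2e^{Cd}$. By Theorem 3.3(2) and (8), there is a polynomial $p$ of degree

$$m\le C\sqrt{k(d+T)}\le C\sqrt{kd}\le C\sqrt N$$

with $\|F-p\|\le\varepsilon$. Thus $|p-H_\delta|\le2\varepsilon$ on $S$.

Define a polynomial $R$ by $R(s^2)=(p(s)-p(-s))^2-1$. It has degree at most $m$, satisfies $R(0)=-1$, and obeys $|R|\le8\varepsilon+16\varepsilon^2\le9\varepsilon$ on $[\delta^2,1]$. Applying (F2) on that interval gives

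$$1\le9\varepsilon\Big(\frac{1+\delta}{1-\delta}\Big)^m\le9\varepsilon\,e^{3\delta m}.$$

Since $T\ge\ln20$, we obtain $m\ge(T-\ln9)/(3\delta)\ge T/(12\delta)$. Therefore $N\ge cT^2/\delta^2$. ∎

### A.3 Proof of Theorem 3.4 (Exact Integer Gates)

**Part 1 (Interpolation identity).** Put $q_i(z)=\prod_{j=1}^i(1-z^j)$ and $U=n(n+1)/2$. Define

$$R(z)=q_n(z)q_n(1/z),\qquad P(z,w)=R(z)\sum_{i=0}^nf(i)\prod_{\substack{0\le j\le n\\ j\ne i}}\frac{w-z^j}{z^i-z^j}.$$

Lagrange interpolation gives

$$P(z,z^s)=f(s)R(z)\qquad(s=0,\dots,n). \tag{9}$$

The $i$-th denominator equals $(-1)^iz^{b_i}q_i(z)q_{n-i}(z)$, where $b_i=\sum_{j\ne i}\min(i,j)$ lies in $[i(n-i),U]$. The Gaussian binomial $q_n/(q_iq_{n-i})$ is a polynomial of degree $i(n-i)$. Hence $P$ is a Laurent polynomial:

$$P=\sum_{a=0}^n\ \sum_{b=-2U}^{U}c_{ab}\,w^az^b .$$

Use one neuron for each of these $(n+1)(3U+1)\le2(n+1)^3$ positions, and set

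$$y=-\tilde r\sum_{a,b}c_{ab}\,\phi(a\tilde x+b\tilde r).$$

Write $R=\sum_jR_jz^j$. Applying the linear map $z^j\mapsto-t\phi(tj)$ to (9) gives $y(t,ts)=f(s)\rho_\phi(t)$, where

$$\rho_\phi(t)=-t\sum_jR_j\,\phi(tj).$$

**Part 2 (Positive unit).** Each of the three activations satisfies

$$\phi(u)=\frac u2+\int_0^\infty(1-\cos u\omega)\,\nu(\omega)\,d\omega$$

with $\nu>0$:

- For ReLU, take $\nu(\omega)=1/(\pi\omega^2)$.
- For SiLU, let $a_j=(2j+1)\pi$. The expansion $\frac u2\tanh\frac u2=\sum_{j\ge0}2u^2/(u^2+a_j^2)$ gives $\nu(\omega)=2\sum_{j\ge0}a_je^{-a_j\omega}$.
- For GELU, take $\nu(\omega)=(1+\omega^{-2})e^{-\omega^2/2}/\pi$. Both sides have second derivative $(2-u^2)e^{-u^2/2}/\sqrt{2\pi}$, and they agree to first order at zero.

Finally, $R_j=R_{-j}$, $R(1)=0$ and $R(e^{i\vartheta})=|q_n(e^{i\vartheta})|^2$. Therefore

$$\rho_\phi(t)=t\int_0^\infty|q_n(e^{it\omega})|^2\,\nu(\omega)\,d\omega>0.\qquad∎$$

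### A.4 Proof of Corollary 4.1 (Exact Grafts)

Give the appended wires unit RMSNorm gains. As in Sah's block-diagonal construction, the host does not write to them.

Suppose the bits of one circuit layer are stored with a common reference $r_\ell>0$. After normalization by $\lambda$, each gate's affine combination is a linear form in these wires. Its value is $ts$, where $s\in\{0,\dots,n\}$ and $t=\lambda r_\ell$ is the same for all gates.

Apply Theorem 3.4 to every gate, and once to $f\equiv1$, writing to fresh wires. The next layer's bits are then stored exactly, with common reference $r_{\ell+1}=\rho_\phi(t)>0$. Induction gives the output and the stated counts.

Normalized coordinates are bounded by $\sqrt D$, so each sublayer's added write is bounded independently of the host. Multiplying all its added output weights by a small positive constant makes that write as small as desired and changes only $r_{\ell+1}$. ∎
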